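# On the invertibility of the generalized Fischer–Burmeister equation over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the nonnegative orthant, the generalized Fischer–Burmeister (FB) mapping of a strongly convex quadratic program has nonsingular Jacobians for every exponent $p>1$. We show that over other symmetric cones this depends on the conditioning of the Hessian. For $1<p<2$, the mapping is a bi-Lipschitz homeomorphism whenever the condition number is below an explicit constant $\kappa_p$ independent of the cone. This constant is optimal if the cone has an irreducible factor of rank at least three, and some restriction is needed on every nonpolyhedral symmetric cone. For $p>2$ and a nonpolyhedral cone, every Hessian outside a proper linear subspace produces singular Jacobians and loss of injectivity for suitable linear terms. The positive results rest on a Minkowski-type inequality for increments of $(|x|^p+|y|^p)^{1/p}$, valid for $1<p\le2$.

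## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. Given $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem asks for $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

The main examples of $\mathcal K$ are products of second-order cones $\mathcal K^n$ and positive semidefinite cones. If $F(\zeta)=M\zeta+b$ with $M$ self-adjoint and positive definite, then (1) is the optimality condition of a quadratic program over $\mathcal K$ with Hessian $M$. For $p>1$, put

$$z(x,y)=(|x|^p+|y|^p)^{1/p},\qquad \phi_p(x,y)=z(x,y)-x-y,\qquad \Phi_p(\zeta)=\phi_p(\zeta,F(\zeta)).$$

Newton-type methods for (1) solve $\Phi_p(\zeta)=0$, and merit function methods minimize $\Psi_p=\frac12\|\Phi_p\|^2$.

Two cases are well understood. Over the orthant, strong monotonicity of $F$ makes the Newton matrices nonsingular for every $p>1$; see [6]. For $p=2$, there are corresponding results over second-order and semidefinite cones [4, 7, 9]. For general $p$, Pan, Kum, Lim and Chen [16] studied the smoothness and coerciveness of $\Psi_p$ over second-order cones. They computed the Jacobian of $\phi_p$ and asked how the choice of $p$ affects the resulting methods.

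Their Jacobian involves three operators that commute over the orthant and are linear in their arguments when $p=2$. In general they have neither property. This suggests a question that we have not found in the literature: *how ill-conditioned may a strongly convex problem be before $\Phi_p$ ceases to be invertible?*

The function $\phi_p$ is continuously differentiable on
$$\Omega=\{(x,y): |x|^p+|y|^p\in\operatorname{int}\mathcal K\}.$$
We say that a linear map $M$ **folds** if the Jacobian determinant of $\zeta\mapsto\phi_p(\zeta,M\zeta+b)$ takes both signs as $(\zeta,b)$ varies subject to $(\zeta,M\zeta+b)\in\Omega$. In that case $\Phi_p$ has a singular Jacobian for some $b$, and is not injective for some $b$ (Lemma 2.1). For $1<p\le2$, define

$$\theta_p=2^{2/p-1}-1,\qquad \kappa_p=\left(\frac{1+\sqrt{4^{1-1/p}-1}}{1-\sqrt{4^{1-1/p}-1}}\right)^{2}, \tag{2}$$

with $\kappa_2=\infty$. For $p<2$ these constants satisfy $2\sqrt{\kappa_p}/(1+\kappa_p)=\theta_p$. Our results are as follows.

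- For $1<p\le2$ and every $\mathcal K$, the mapping $\Phi_p$ of a quadratic program is a bi-Lipschitz homeomorphism if the Hessian has condition number below $\kappa_p$ (Proposition 4.1).
- For $1<p<2$, if $\mathbb V$ has a simple factor of rank at least three, we determine exactly which intervals $[\mu,L]\subset(0,\infty)$ contain the spectrum of a folding Hessian. In particular, $\kappa_p$ is optimal (Proposition 4.2).
- For $1<p<2$, folding Hessians also exist over every nonpolyhedral product of second-order cones (Proposition 4.3). We do not determine the exact threshold in this case.
- For $p>2$ and nonpolyhedral $\mathcal K$, all linear maps outside a proper subspace fold. They include Hessians arbitrarily close to the identity (Proposition 5.1).

Section 6 shows that, after adjoining an orthant to $\mathcal K$, the singular Jacobians can be made to accumulate at the solution.

The main tool is the inequality

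$$\|z(x,y)-z(x',y')\|\le\big(\|x-x'\|^p+\|y-y'\|^p\big)^{1/p},\qquad 1<p\le2. \tag{3}$$

Its closest predecessors are the Lipschitz estimates for $p=2$ in [12, 19], the Araki–Yamagami inequality for the matrix absolute value [1], and Audenaert's in-betweenness theorem for matrix power means [2]. The last of these follows from (3); see Remark 3.1.

Throughout, $q=p/(p-1)$, and the inner product is any one satisfying $\langle x\circ y,u\rangle=\langle y,x\circ u\rangle$. This includes the Euclidean inner product for $\mathcal K^n$ and the trace inner product for matrices. We write $\mathbb S^r$ for the real symmetric $r\times r$ matrices, $M^*$ for the adjoint of $M$, and $\preceq$ for the order on self-adjoint operators.

## 2. Preliminaries

We refer to [8] for Euclidean Jordan algebras. Let $x=\sum_i\lambda_ic_i$ be a spectral decomposition, with Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. The map $x\mapsto|x|^p=\sum_i|\lambda_i|^pc_i$ is continuously differentiable [20]. Its derivative $G_x$ acts on $\mathbb V_{ij}$ as multiplication by

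$$\frac{|\lambda_i|^p-|\lambda_j|^p}{\lambda_i-\lambda_j}, \tag{4}$$

read as $p\operatorname{sign}(\lambda_i)|\lambda_i|^{p-1}$ when $\lambda_i=\lambda_j$. Thus $G_x$ is self-adjoint, $G_{tx}=t^{p-1}G_x$ for $t>0$, and $G_x\succ0$ for $x\in\operatorname{int}\mathcal K$. Formula (4) also gives $G_x^2\preceq G_{|x|}^2$. Every subalgebra containing $x$ is invariant under $G_x$, and the restriction can be computed inside that subalgebra.

For $z=z(x,y)$, set
$$P=G_z-G_x,\qquad Q=G_z-G_y,\qquad D_M(x,y)=\det(P+QM).$$
These are continuous on all of $\mathbb V\times\mathbb V$. Differentiating $z^p=|x|^p+|y|^p$ on $\Omega$, as in [16, Lemma 3.2], gives

$$\phi_p'(x,y)(h,k)=-G_z^{-1}(Ph+Qk). \tag{5}$$

Hence $M$ folds if and only if $D_M$ takes both signs on $\Omega$. In particular, the folding maps form an open set.

**Lemma 2.1.** *The set $\Omega$ is path connected. If $M$ folds, then $\zeta\mapsto\phi_p(\zeta,M\zeta+b)$ has a singular Jacobian for some $b$, and is not injective for some $b$.*

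*Proof.* The set $\Omega$ is open and contains every pair with an invertible member. Starting from $(x,y)\in\Omega$, perturb $x$ to make it invertible, then move $y$ to $e$, and finally move $x$ to $e$. This proves connectedness, so $D_M$ has a zero in $\Omega$ whenever $M$ folds.

Suppose that the mapping were injective for every $b$. Then $(\zeta,b)\mapsto(\phi_p(\zeta,M\zeta+b),b)$ would be a continuous injection of $\mathbb V\times\mathbb V$ into itself. Such a map has constant local degree, so its Jacobian determinant cannot take both signs. □

The cone $\mathcal K$ is nonpolyhedral exactly when $\mathbb V$ has a simple factor of rank at least two. For $r=2,3$, a simple factor of rank at least $r$ contains a subalgebra $\mathbb U\cong\mathbb S^r$, on which the inner product is a multiple of the trace inner product. Let $e_{\mathbb U}$ be its unit. If $(x,y)$ belongs to the set $\Omega$ of $\mathbb U$, then $(x+e-e_{\mathbb U},y)$ belongs to the set $\Omega$ of $\mathbb V$. The two pairs have the same operators $P,Q$ on $\mathbb U$. We use this to transfer examples from $\mathbb S^r$ to $\mathbb V$.

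## 3. A Minkowski-type inequality

For scalars, $|\partial_xz|^q+|\partial_yz|^q=1$. The following lemma is its operator counterpart. The proof applies an operator mean to left and right multiplications, a device familiar from quantum entropy inequalities [17].

**Lemma 3.1.** *Let $p>1$, $\varepsilon\ge0$, $x,y\in\mathbb V$, and $z=(|x|^p+|y|^p+\varepsilon e)^{1/p}$. Then*

$$G_{|x|}^q+G_{|y|}^q\preceq G_z^q. \tag{6}$$

*Proof. Step 1: Hermitian matrices.* Consider
$$f(\omega)=\left(\frac{\omega-1}{p(\omega^{1/p}-1)}\right)^q=\left(\int_0^1(1-\tau+\tau\omega)^{-1/q}\,d\tau\right)^{-q}.$$
This function represents a Stolarsky mean, and its operator monotonicity is known [14]. Here is a direct verification. If $\operatorname{Im}\omega>0$, the integrand lies in the convex sector $-\pi/q<\arg<0$ for $\tau>0$. So does the integral, and therefore $\operatorname{Im}f(\omega)>0$. Since $f$ is analytic off $(-\infty,0]$ and positive on $(0,\infty)$, Löwner's theorem [3, Chapter V] applies.

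Let $\sigma$ be the Kubo–Ando mean associated with $f$. By [13], it is monotone in both arguments and satisfies
$$A\,\sigma\,B+A'\,\sigma\,B'\preceq(A+A')\,\sigma\,(B+B')$$
for positive semidefinite operators. For a positive semidefinite matrix $w$, let $\ell_w$ and $r_w$ denote left and right multiplication by $w$ on $\mathbb C^{n\times n}$. These are commuting positive semidefinite operators. Comparing eigenvalues with (4) gives
$$G_v^q=p^q\,(\ell_{v^p}\,\sigma\,r_{v^p})$$
for positive definite $v$, and by continuity for positive semidefinite $v$. Since $\ell_w$ and $r_w$ are linear in $w$, (6) follows.

*Step 2: special simple algebras.* It suffices to prove (6) on each simple factor of $\mathbb V$. Every simple factor other than $\mathrm{Herm}_3(\mathbb O)$ is isomorphic to a unital subalgebra of Hermitian matrices, with proportional inner product. Thus (6) follows by restriction.

*Step 3: the exceptional algebra.* Use an automorphism of $\mathrm{Herm}_3(\mathbb O)$ to diagonalize $x$. The automorphisms fixing the diagonal form $\mathrm{Spin}(8)$, which is transitive on pairs of unit vectors in two off-diagonal positions [11, Chapter 14]. We may therefore make two off-diagonal entries of $y$ real. The third lies in a copy of $\mathbb C$, so $x,y,z\in\mathrm{Herm}_3(\mathbb C)$.

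There are three quaternion subalgebras $\mathbb H_j\supset\mathbb C$ of $\mathbb O$ in which the orthogonal complements of $\mathbb C$ are mutually orthogonal. Write $\mathrm{Herm}_3(\mathbb H_j)=\mathrm{Herm}_3(\mathbb C)\oplus W_j$ orthogonally. Then
$$\mathrm{Herm}_3(\mathbb O)=\mathrm{Herm}_3(\mathbb C)\oplus W_1\oplus W_2\oplus W_3.$$
The operators in (6) are self-adjoint and preserve $\mathrm{Herm}_3(\mathbb C)$ and each $\mathrm{Herm}_3(\mathbb H_j)$. Hence they preserve all four summands, and Step 2 gives (6) on each. □

**Proposition 3.1.** *For $1<p\le2$, inequality (3) holds in every Euclidean Jordan algebra.*

*Proof.* Take $z$ as in Lemma 3.1 with $\varepsilon>0$. Since $q\ge2$, the function $t^{2/q}$ is operator monotone and operator concave. For $0<\lambda<1$, (6) therefore gives
$$G_z^2\succeq\left(\lambda\frac{G_{|x|}^q}{\lambda}+(1-\lambda)\frac{G_{|y|}^q}{1-\lambda}\right)^{2/q}\succeq\lambda^{1-2/q}G_x^2+(1-\lambda)^{1-2/q}G_y^2 .$$
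Evaluate the quadratic forms at $u$ and take the supremum over $\lambda$. The result is

$$\|G_xu\|^q+\|G_yu\|^q\le\|G_zu\|^q. \tag{7}$$

As $\varepsilon>0$, the function $z$ is continuously differentiable everywhere. Its derivative in the direction $(h,k)$ is $v=G_z^{-1}(G_xh+G_yk)$. With $u=G_z^{-1}v$, Hölder's inequality and (7) yield
$$\|v\|^2=\langle G_xu,h\rangle+\langle G_yu,k\rangle\le\|v\|\,(\|h\|^p+\|k\|^p)^{1/p}.$$
Integrate along the segment from $(x',y')$ to $(x,y)$, and let $\varepsilon\downarrow0$. □

*Remark 3.1.* For positive semidefinite matrices $A,B$, $0\le t\le1$ and $1<p\le2$, (3) gives
$$\|(tA^p+(1-t)B^p)^{1/p}-A\|_F\le(1-t)^{1/p}\|A-B\|_F.$$
Audenaert [2, Theorem 1] proved this with the factor $1$ in place of $(1-t)^{1/p}$.

## 4. The critical condition number for $1<p\le 2$

In this section $1<p\le2$, and
$$d(h,k)=\|h+k\|-(\|h\|^p+\|k\|^p)^{1/p}.$$
By Proposition 3.1,

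$$\|\phi_p(x+h,y+k)-\phi_p(x,y)\|\ge d(h,k). \tag{8}$$

Together with (5), this shows that at every point of $\Omega$,

$$Ph+Qk=0\ \Longrightarrow\ d(h,k)\le0. \tag{9}$$

**Lemma 4.1.** *For $\alpha,\beta\ge0$, we have $(\alpha^p+\beta^p)^{2/p}\le\alpha^2+\beta^2+2\theta_p\alpha\beta$.*

*Proof.* By homogeneity and symmetry, assume $\alpha=\exp(r)$ and $\beta=\exp(-r)$ with $r\ge0$. Put $\gamma=2/p$ and $\tau=\alpha^p/(\alpha^p+\beta^p)$. The derivative in $r$ of $(\alpha^p+\beta^p)^\gamma-\alpha^2-\beta^2$ is
$$-2(\alpha^p+\beta^p)^\gamma\left[\tau^\gamma-(1-\tau)^\gamma-(2\tau-1)\right].$$
Since $1\le\gamma<2$, the bracket is concave on $[1/2,1]$. It vanishes at both endpoints, so it is nonnegative. The maximum is therefore attained at $r=0$ and equals $2\theta_p$. □

**Proposition 4.1.** *Let $1<p\le2$, and let $F$ be $L$-Lipschitz and strongly monotone with modulus $\mu>0$. Assume one of the following:*

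**(a)** *$F$ is a gradient and $L/\mu<\kappa_p$;*

**(b)** *$\mu/L>\theta_p$;*

**(c)** *$L^p<p\mu$.*

*Then $\Phi_p$ is a bi-Lipschitz homeomorphism of $\mathbb V$ whose only zero is the solution of (1). If $F$ is also continuously differentiable, then all Clarke Jacobians of $\Phi_p$ have uniformly bounded inverses, and the solution is the only Clarke stationary point of $\Psi_p$.*

*Proof.* Let $h=\zeta-\zeta'\ne0$ and $k=F(\zeta)-F(\zeta')$. In case (a), the standard inequality [15, Theorem 2.1.12] gives
$$(\mu+L)\langle h,k\rangle\ge\|k\|^2+\mu L\|h\|^2\ge2\sqrt{\mu L}\,\|h\|\|k\|.$$
So in cases (a) and (b), $\langle h,k\rangle\ge\tau\|h\|\|k\|$ for a fixed $\tau>\theta_p$. After division by $\|h\|$, the increments lie in the compact set
$$\{(h,k):\|h\|=1,\ \mu\le\|k\|\le L,\ \langle h,k\rangle\ge\tau\|k\|\},$$
on which $d>0$ by Lemma 4.1.

In case (c), use instead the compact set given by $\|h\|=1$, $\|k\|\le L$ and $\langle h,k\rangle\ge\mu$. On this set, convexity of $\|\cdot\|^p$ gives $\|h+k\|^p\ge1+p\mu>1+\|k\|^p$.

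In every case, there is $\delta>0$ such that $d(h,k)\ge\delta\|h\|$ for all increments. By (3) and (8), $\Phi_p$ is bi-Lipschitz. Its image is closed, and is open by invariance of domain, so $\Phi_p$ is onto. Problem (1) has a solution by strong monotonicity. A complementary pair shares a Jordan frame [10, Proposition 6], so this solution is a zero of $\Phi_p$.

Now let $F$ be continuously differentiable. Passing to the limit gives $d(h,F'(\zeta)h)\ge\delta\|h\|$. Every $V\in\partial\Phi_p(\zeta)$ satisfies
$$\|Vh+h+F'(\zeta)h\|\le(\|h\|^p+\|F'(\zeta)h\|^p)^{1/p}.$$
Indeed, (3) gives this for classical Jacobians, and it is preserved by limits and convex combinations. Hence $\|Vh\|\ge\delta\|h\|$. Finally, each element of $\partial\Psi_p(\zeta)$ has the form $V^*\Phi_p(\zeta)$, which vanishes only if $\Phi_p(\zeta)=0$. □

*Remark 4.1.* Replacing $F$ by $tF$, $t>0$, does not change (1), and (c) holds for $tF$ once $t^{p-1}<p\mu/L^p$. Thus for $p\le2$, rescaling always restores invertibility for a Lipschitz, strongly monotone problem. Moreover, $\phi_p$ is Lipschitz and definable in the real exponential field, hence semismooth [5]. For continuously differentiable $F$ as in Proposition 4.1, the semismooth Newton method [18] therefore converges locally superlinearly, without strict complementarity.

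The next lemma produces a folding map from a single pair of vectors.

**Lemma 4.2.** *Let $0<\mu<L$ and $(x,y)\in\Omega$. Suppose that either $Ph+Qk=0$, or $(h,k)=(Qu,-Pu)$ for some $u$. If*

$$(\mu+L)\langle h,k\rangle>\|k\|^2+\mu L\|h\|^2, \tag{10}$$

*then some self-adjoint $M$ with spectrum in $(\mu,L)$ folds.*

*Proof.* With $m=(\mu+L)/2$, condition (10) reads $\|k-mh\|<\frac{L-\mu}{2}\|h\|$. Put $\nu=\|k-mh\|/\|h\|$, and choose a self-adjoint isometry $H$ with $\nu Hh=k-mh$. Then $M_0=mI+\nu H$ has spectrum in $(\mu,L)$, and $M_0h=k$. Either $(P+QM_0)h=0$ or $(P+QM_0)^*u=0$, so $D_{M_0}(x,y)=0$.

Consider the polynomial $M\mapsto D_M(x,y)$ on self-adjoint operators. It is nonzero at $M=I$ by (9). In coordinates given by a basis of rank-one operators, it is affine in each variable, and hence harmonic. By the maximum principle, it takes negative values arbitrarily near $M_0$.

On the other hand, $P=Q=p(2^{1/q}-1)I$ at $(e,e)$. Thus $D_M(e,e)>0$ for every positive definite $M$, and the conclusion follows. □

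We can now prove the main result of this section.

**Proposition 4.2.** *Let $1<p<2$ and $0<\mu<L$. If*

$$(1+t^p)^{2/p}\le1+t^2+2\,\frac{t^2+\mu L}{\mu+L}\qquad\text{for all }t\in[\mu,L], \tag{11}$$

*then no self-adjoint $M$ with spectrum in $[\mu,L]$ folds. If $\mathbb V$ has a simple factor of rank at least three, the converse holds as well. In that case, the infimum of the condition numbers of self-adjoint positive definite folding maps is exactly $\kappa_p$.*

*Proof. Step 1: sufficiency.* Suppose first that the spectrum of $M$ lies in $(\mu,L)$. Let $\|h\|=1$ and $t=\|Mh\|$. Since $(M-\mu I)(LI-M)\succ0$, we have $(\mu+L)\langle h,Mh\rangle>t^2+\mu L$. By (11), $d(h,Mh)>0$. Thus (9) shows that $D_M$ has no zero on the connected set $\Omega$. The statement for the closed interval follows because folding is an open condition.

*Step 2: necessity.* Suppose (11) fails at $t$, and put $\gamma=(1+t^p)^{1/p}$. Since $|1-t|<\gamma<1+t$, there are unit vectors $r_1,r_2\in\mathbb R^2$ with $r_1+tr_2=\gamma e_1$. Let $R_i$ be a reflection of $\mathbb R^2$ with $R_ie_1=r_i$. For $\varepsilon>0$, take in $\mathbb S^3$
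$$x=\begin{pmatrix}R_1&0\\0&\varepsilon\end{pmatrix},\qquad y=\begin{pmatrix}tR_2&0\\0&0\end{pmatrix},\qquad\text{so that}\qquad z=\begin{pmatrix}\gamma I&0\\0&\varepsilon\end{pmatrix}.$$
Then $(x,y)\in\Omega$, and $\phi_p(x,y)$ annihilates $e_1$ and $e_3$. Conjugating $x$ and $y$ by a rotation of the $(e_1,e_3)$-plane therefore leaves $\phi_p(x,y)$ unchanged.

For $v\in\mathbb R^2\subset\mathbb R^3$, write $\widehat v=ve_3^T+e_3v^T$. Differentiating along the rotations generated by $A=e_3e_1^T-e_1e_3^T$ gives $Ph+Qk=0$, where
$$h=Ax-xA=\widehat r_1-\varepsilon\widehat e_1,\qquad k=Ay-yA=t\,\widehat r_2.$$
As $\varepsilon\downarrow0$,
$$\frac{\|k\|}{\|h\|}\to t,\qquad \frac{\langle h,k\rangle}{\|h\|^2}\to\frac{\gamma^2-1-t^2}{2}>\frac{t^2+\mu L}{\mu+L}.$$
So (10) holds for small $\varepsilon$. Transfer the example to $\mathbb V$ and apply Lemma 4.2.

*Step 3: the condition number.* If $L/\mu\le\kappa_p$, then
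$$\frac{t^2+\mu L}{\mu+L}\ge\frac{2\sqrt{\mu L}}{\mu+L}\,t\ge\theta_pt,$$
and Lemma 4.1 gives (11). If $L/\mu>\kappa_p$ and $\mu L=1$, then (11) fails at $t=1$. □

Table 1 evaluates (2) at the exponents $p\le2$ tested in [16].

*Table 1. The constants in (2), rounded.*

| $p$ | 1.1 | 1.3 | 1.5 | 1.8 | 2 |
|---|---|---|---|---|---|
| $\theta_p$ | 0.763 | 0.452 | 0.260 | 0.080 | 0 |
| $\kappa_p$ | 4.65 | 17.5 | 57.2 | 622 | $\infty$ |

The extremal example above needs rank three. Second-order cones require a different construction.

**Proposition 4.3.** *Let $\mathcal K$ be nonpolyhedral.*

**(a)** *For every $1<p<2$, some self-adjoint positive definite $M$ folds.*

**(b)** *Given $0<\mu<1<L$, such an $M$ can be chosen with spectrum in $(\mu,L)$ for all $p$ sufficiently close to $1$.*

*Proof.* It suffices to verify the hypothesis of Lemma 4.2 in $\mathbb S^2$.

(a) Let $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, and let $C$ be the projection onto $(1,1)^T$. Take
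$$x=tC,\qquad y=E_1,\qquad u=E_1-\eta E_2,$$
with $\eta>0$ fixed and $t\downarrow0$. The matrix $z^p=E_1+t^pC$ has eigenvalues $1+O(t^p)$ and $\frac12t^p(1+O(t^p))$. Its eigenprojections are $E_i+O(t^p)$. With $a=p2^{-1/q}$, formula (4) gives
$$G_zu=pE_1-\eta a\,t^{p-1}E_2+O(t^p),\qquad G_yu=pE_1,\qquad G_xu=t^{p-1}G_Cu.$$
Since $G_Cu=Cu+uC+(p-2)CuC$, we have $\langle G_Cu,E_2\rangle=\frac{p-2}{4}-\eta\frac{p+2}{4}$. Consequently,
$$\langle Pu,Qu\rangle=\eta a\left(\eta a-\frac{2-p}{4}-\eta\,\frac{p+2}{4}\right)t^{2p-2}+O(t^p).$$
Choose $\eta$ so small that the bracket is negative. Because $2p-2<p$, we get $\langle Pu,Qu\rangle<0$ for small $t$. Then $(h,k)=(Qu,-Pu)$ satisfies (10) with $\mu=1/L$ and $L$ large.

(b) Choose distinct rank-one projections $C_1,C_2$ so close that $(h,k)=(C_2,C_1)$ satisfies (10). Put
$$x=s(I-C_1)-C_1,\qquad y=s(I-C_2)-C_2,\qquad u=C_2-C_1.$$
Let $p\downarrow1$ and then $s\to\infty$. By (4), $P\to2\langle C_1,\cdot\rangle C_1$ and $Q\to2\langle C_2,\cdot\rangle C_2$. Hence
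$$(Qu,-Pu)\to2(1-\langle C_1,C_2\rangle)\,(C_2,C_1).$$
Thus (10) holds for a fixed large $s$ and all $p$ near $1$. □

## 5. Generic folding for $p>2$

For an idempotent $c$, let $\mathbb V(c,\lambda)=\{u:c\circ u=\lambda u\}$.

**Proposition 5.1.** *Let $p>2$. If a linear map $M$ does not fold, then*

$$Mc\perp\mathbb V(c,\tfrac12)\qquad\text{for every primitive idempotent }c. \tag{12}$$

*For nonpolyhedral $\mathcal K$, condition (12) defines a proper subspace of the linear maps, and also of the self-adjoint maps. For $\mathcal K=\mathcal K^n$ with $n\ge3$, it forces $M=\lambda I+\langle v,\cdot\rangle e$ for some $\lambda\in\mathbb R$ and $v\in\mathbb R^n$.*

*Proof.* Suppose (12) fails at $c$, and complete $c$ to a Jordan frame. There is another member $c'$ of the frame and an element $\xi\in\mathbb V(c,\frac12)\cap\mathbb V(c',\frac12)$ with $\langle Mc,\xi\rangle\ne0$. We may normalize it so that $\xi^2=c+c'$ [8, Chapter IV]. Then
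$$c(\vartheta)=\cos^2\vartheta\;c+\sin^2\vartheta\;c'+\sin\vartheta\cos\vartheta\;\xi$$
is an idempotent for every $\vartheta$.

*Step 1: a curve through the complement of $\Omega$.* Fix $\alpha>0$. For $t$ near $0$, define small angles $\vartheta,\vartheta'$ by
$$\alpha^p\sin\vartheta\cos\vartheta=t=-\sin\vartheta'\cos\vartheta'.$$
Set $x_t=\alpha(e-c(\vartheta))$ and $y_t=e-c(\vartheta')$. The $\xi$-components cancel in $z_t^p=x_t^p+y_t^p$. Thus $z_t^p$ is a combination of $c$, $c'$ and $e-c-c'$, with positive coefficients when $t\ne0$. In particular, $(x_t,y_t)\in\Omega$ for small $t\ne0$.

The coefficient of $c$ is $\alpha^p\sin^2\vartheta+\sin^2\vartheta'=O(t^2)$. Since $q<2$,

$$G_{z_t}c=O(|t|^{2/q})\,c=o(t). \tag{13}$$

Also, $G_{x_t}c(\vartheta)=0$ and $G_{x_0}\xi=\alpha^{p-1}\xi$, while $c-c(\vartheta)=-t\alpha^{-p}\xi+o(t)$. Treating $y_t$ in the same way, we obtain

$$G_{x_t}c=-t\alpha^{-1}\xi+o(t),\qquad G_{y_t}c=t\xi+o(t). \tag{14}$$

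*Step 2: the determinant changes sign.* Let $T_t=P_t+M^*Q_t$, so that $\det T_t=D_M(x_t,y_t)$. By (13) and (14),
$$T_tc=t(\alpha^{-1}I-M^*)\xi+o(t).$$
With $\gamma=(1+\alpha^p)^{1/p}$, we have
$$Q_0=(\gamma^{p-1}-1)G_{e-c},\qquad P_0=\rho Q_0,\qquad \rho=\frac{\gamma^{p-1}-\alpha^{p-1}}{\gamma^{p-1}-1}.$$
The operator $G_{e-c}$ acts as $1$ on $\mathbb V(c,\frac12)$ and as $p$ on $\mathbb V(c,0)$. Hence $Q_0$ maps $c^\perp$ bijectively onto itself.

As $\alpha\downarrow0$, we have $\rho\to\infty$. Choose $\alpha$ so small that $R=(\rho I+M^*)^{-1}$ exists and
$$\langle R\xi,c\rangle=-\rho^{-2}\langle\xi,Mc\rangle+O(\rho^{-3})\ne0.$$
Then $RT_0=Q_0$ and $RT_tc=t\big((\alpha^{-1}+\rho)R\xi-\xi\big)+o(t)$. Factoring $t$ out of the column corresponding to $c$ gives
$$\det(RT_t)=t\,(\alpha^{-1}+\rho)\,\frac{\langle R\xi,c\rangle}{\|c\|^2}\,\det(Q_0|_{c^\perp})+o(t).$$
The coefficient of $t$ is nonzero, so $M$ folds.

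*Step 3: the exceptional subspace.* If $\mathcal K$ is nonpolyhedral, some $\mathbb V(c,\frac12)$ contains an element $\xi\ne0$. The self-adjoint map $\langle c,\cdot\rangle\xi+\langle\xi,\cdot\rangle c$ then violates (12).

For $\mathcal K^n$, write $M$ in blocks on $\mathbb R\times\mathbb R^{n-1}$. Condition (12) says that $M_{21}+M_{22}\omega\in\mathbb R\omega$ for every unit vector $\omega$. Replacing $\omega$ by $-\omega$ shows that both summands lie in $\mathbb R\omega$. Since $n\ge3$, it follows that $M_{21}=0$ and $M_{22}=\lambda I$. □

*Remark 5.1.* Condition (12) is invariant under rescaling, so the remedy of Remark 4.1 is unavailable for $p>2$. Positive multiples of the identity never fold, because (6) implies $P,Q\succeq0$.

*Remark 5.2.* Lemma 4.3 of [16] states that $G_xG_z^{-1}$ is bounded on $\Omega$ for $\mathcal K^n$ and all $p>1$. For $p\le2$, (7) confirms this with operator norm at most $1$. For $p>2$ and $n\ge3$, (13) and (14) show that the statement fails, and therefore so does (3). The present paper uses neither that lemma nor the results derived from it.

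## 6. Singular Newton matrices near the solution

A fold might seem to concern only the global behavior of Newton's method. The following construction moves it to the solution while keeping the same spectral bounds.

**Proposition 6.1.** *Let $p>1$ and $N=\dim\mathbb V$. Suppose a self-adjoint $M$ with spectrum in $(\mu,L)\subset(0,\infty)$ folds. Then there is a quadratic program over $\mathcal K\times\mathbb R^N_+$, whose Hessian has spectrum in $(\mu,L)$, with the following property: every neighborhood of its solution contains a point at which $\Phi_p$ is differentiable and has a singular Jacobian.*

*Proof.* Identify $\mathbb V$ isometrically with $\mathbb R^N$, fix $m\in(\mu,L)$, and put
$$F(\zeta,v)=\big(M\zeta+\eta(v-\mathbf 1),\ \eta\zeta+m(v-\mathbf 1)\big).$$
For small $\eta>0$, the self-adjoint operator $F'$ has spectrum in $(\mu,L)$, and $M'=M-\eta^2m^{-1}I$ folds. The solution is $(0,\mathbf 1)$.

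Choose a path $(x_s,y_s)$, $0\le s\le1$, in $\Omega$ such that $D_{M'}$ has opposite signs at its endpoints. Consider the points
$$\zeta=\varepsilon x_s,\qquad v=\mathbf 1+\varepsilon\eta^{-1}(y_s-Mx_s).$$
The first block of $\phi_p$ is evaluated at $\varepsilon(x_s,y_s)$, where its derivative is independent of $\varepsilon>0$. Each scalar block is evaluated near $(1,0)$, where its gradient is $(0,-1)$. As $\varepsilon\downarrow0$, the matrix $-\Phi_p'$ therefore converges, uniformly in $s$, to
$$\begin{pmatrix}G_z^{-1}(P+QM)&\eta\,G_z^{-1}Q\\ \eta I&mI\end{pmatrix}.$$
Its determinant is $m^ND_{M'}(x_s,y_s)/\det G_z$. For every small $\varepsilon$, the function $\det\Phi_p'$ thus changes sign along the path, and so has a zero on it. □

## 7. Conclusions

Over any nonpolyhedral symmetric cone, $p=2$ is the only exponent $p>1$ for which the generalized FB mapping of every strongly convex quadratic program is injective. For $p<2$, invertibility holds below the condition number $\kappa_p$ and can always be recovered by rescaling. For $p>2$, almost every Hessian folds, regardless of conditioning or scale.

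The threshold $\kappa_p$ is exact when a simple factor has rank at least three. For nonpolyhedral products of second-order cones and $1<p<2$, we have shown that the threshold lies in $[\kappa_p,\infty)$ and tends to $1$ as $p\downarrow1$. Its exact value remains open.
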